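\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ep}{\varepsilon}
\newcommand{\mB}{\mathcal B}
\newcommand{\mN}{\mathcal N}
\newcommand{\mF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\bj}{\mathbf j}
\newcommand{\be}{\mathbf e}
\newcommand{\Cb}{C_{\mathrm{bias}}}
\newcommand{\Cg}{C_{\mathrm{grad}}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\Relu}{ReLU}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\codim}{codim}

\title{Sharp Tail Bounds for the Complexity of\\ Linear Regions in Deep Networks}
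\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ReLU network divides its input space into linear regions, and the size of this partition is a standard measure of the complexity of the function it computes. Hanin and Rolnick showed that, for a network of $N$ neurons with random biases and controlled gradients, the codimension $k$ part of the boundary between regions has average volume $O(N^k)$ at any depth. A bound on the average still allows an excess by a factor $t$ to have probability $1/t$. In this paper, we bound every moment of the boundary volume and of the number of regions. When gradients are bounded, an excess by a factor $t$ has probability at most $2^{-(1+o(1))(\log_2t)^2/(2k)}$, for every architecture and every choice of weights. We construct networks showing that the constant $1/(2k)$ is optimal for each $k$. We also prove moment bounds that need only moments of the gradient at single inputs, and these give a log-normal tail bound at standard initialization. The tail is light enough to control all lines through input space at once, and to limit the number of regions in terms of the information that training adds to the parameters.
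\end{abstract}

\section{Introduction}
Depth allows a neural network to express very complicated functions with few neurons. For piecewise linear activations this can be seen by counting linear regions, whose number can be exponential in the depth \citep{montufar,telgarsky}. The parameters that achieve such counts are special, however, and one would like to know how special they are.

\citet{hra} answered this question on average. Their main theorem is a formula for the expected volume of the codimension $k$ part of the boundary between regions. If the network has $N$ neurons, its biases have densities at most $\Cb$, and its pre-activations have gradients of size $\Cg$, the formula leads to a bound of order $(\Cg\Cb N)^k/k!$ per unit volume. Depth does not appear.

The mean says little about how rare a complicated network is. Markov's inequality bounds the probability of an excess by a factor $t$ only by $1/t$. Since the maximum is exponential, this is compatible with an exponentially large variance. It is also too weak for a union bound over many lines, or for a change of measure from initial to trained parameters. \citet{hra} name the variance and other higher order statistics as a topic for further work.

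\textbf{Our Contributions.} We extend the estimate of Hanin and Rolnick from the mean to the whole upper tail. Throughout, $\log$ denotes the logarithm to base $2$.
\begin{itemize}
\item For networks with bounded gradients, every moment of the codimension $k$ boundary volume obeys a bound of the same order in $N$ as the mean. The constants are explicit and independent of the architecture. The tail bound improves from $1/t$ to $2^{-(1+o(1))(\log t)^2/(2k)}$. This is our main result (Theorem \ref{T:main}), and it also covers the number of regions.
\item The constant $1/(2k)$ is attained by networks of width $2k$ with independent biases (Theorem \ref{T:sharp}).
\item Similar bounds hold when only moments of the gradient at single inputs are known (Theorem \ref{T:moments}). They apply at standard initialization (Corollary \ref{C:init}).
\item We deduce a high probability bound on the distance to the boundary, a bound for trained parameters, and a bound for all affine slices simultaneously (Corollaries \ref{C:dist} and \ref{C:train}, Theorem \ref{T:slices}).
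\end{itemize}

We describe the results informally in \S\ref{S:inf}, compare them with earlier work in \S\ref{S:related}, and state them precisely in \S\ref{S:formal}. Appendix \ref{S:general} treats other activations. Appendix \ref{S:outline} outlines the main proof, and Appendices \ref{S:main-pf}--\ref{S:general-pf} contain the details.

\section{Informal Overview of Results}\label{S:inf}
In this section the biases are independent with densities at most $1$, and every pre-activation has gradient of norm at most $1$. The weights are otherwise arbitrary.

\subsection{Number of Regions in 1D}
On a segment of length $1$, the average number of regions is at most $N+1$ and the maximal number is at most $2^N$. Our first statement covers the range in between.

\begin{theorem}[informal]
On a segment of length $1$, for every $t\ge1$,
\[\P\big(\#\{\mathrm{regions}\}\ge t(N+1)\big)\le 2^{-(\log t)^2/2}.\]
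The factor $1/2$ in the exponent cannot be increased.
\end{theorem}

The intuition comes from adding neurons one at a time. Whatever has happened so far, the next neuron creates at most one region on average. It also at most doubles the count, because it cuts each existing region at most once. Once there are $2^jN$ regions, all remaining neurons together create at most $N$ more on average, so a further doubling has probability at most $2^{-j}$. No doubling can be skipped. Reaching $tN$ regions therefore has probability about $2^{-1}2^{-2}\cdots2^{-\log t}$. In particular, a count of $2^{cN}$ has probability $2^{-\Omega(N^2)}$, where the mean gives only $2^{-\Omega(N)}$.

\subsection{Higher-Dimensional Regions}
Now let $K$ be the unit cube in $\R^n$, and let $v_k(K)$ be the $(n-k)$-dimensional volume in $K$ of the codimension $k$ part of the boundary between regions.

\begin{theorem}[informal]
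The supremum of $\P(v_k(K)\ge tN^k)$, over all networks as above and all sizes $N\ge n$, is
\[2^{-\frac{(\log t)^2}{2k}+O_k(\log t\,\log\log t)}\qquad\text{as }t\to\infty.\]
\end{theorem}

One way to gain a factor $t$ is to gain $t^{1/k}$ in each of $k$ coordinates. The theorem says that, to leading order, no network has a likelier way. To prove this, we follow $k+1$ quantities as neurons are added: the total volume of the regions, their total surface area, and so on down through their intrinsic volumes. Each at most doubles in one step, and the expected increase of each is controlled by the one before it.

\section{Related Work}\label{S:related}
The work closest to ours concerns (i) the average complexity of linear regions, (ii) deviations from the average, and (iii) moment bounds in other random models.

For (i), our starting point is \citet{hra}, including the idea that a random bias meets a pre-activation at a rate governed by its gradient. \citet{hrb} bound the expected number of activation regions in a cube. Their hypothesis bounds all $L^m$ norms of the gradient by one constant, so it is an almost sure bound, and Theorem \ref{T:main} applies under their assumptions. See \citet{tseran,goujon} for other activations, and \citet[\S6.3]{petersen} for fixed weights with random biases. For wide Gaussian networks of fixed depth, \citet{kogan} and \citet{ohb} find the leading term of the mean, the latter by conditioning on earlier layers. All of these are first moment results.

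For (ii), \citet{oha} study large deviations for compositions of randomly perturbed tent maps. They work at the scale of exponential growth in depth, which our gradient hypotheses exclude. We know of no earlier depth-independent bound on higher moments in the setting of Hanin and Rolnick.

For (iii), we borrow several ideas. \citet{schreiber} use martingales to study sums of intrinsic volumes in tessellations whose cells split independently. In a network one bias can split every cell at once, and this is the source of the log-normal tail. \citet{armentano} reduce moments of level set volumes to counts on random slices. \citet{roglin} use fine subdivisions to obtain higher moments in smoothed analysis. Our extremal example is a variant of the random iteration $x\mapsto|x-b|$ studied by \citet{abrams}, and of the sawtooth of \citet{telgarsky}.

\section{Formal Statement of Results}\label{S:formal}
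Let $\mN$ be a feed-forward ReLU network with input dimension $n$ and neurons $z_1,\dots,z_N$. The pre-activation $z_i(x)$ is a linear combination of the coordinates of $x$ and the post-activations $\Relu(z_j(x)-b_j)$ with $j<i$. The output is an affine function of $x$ and all post-activations. The weights may be random, deterministic or tied, and skip connections are allowed. We make one standing assumption.
\begin{enumerate}
\item[\textbf{A:}] Conditionally on all weights and on $b_1,\dots,b_{i-1}$, the bias $b_i$ has a density bounded by $\Cb$.
\end{enumerate}

Following \citet{hra}, let $\mB_\mN$ be the set where $\nabla\mN$ is discontinuous. Put $D_1=\mB_\mN$. Recursively, let $\mB_{\mN,k}$ consist of the points of $D_k$ near which $D_k$ agrees with an affine subspace of codimension $k$, and put $D_{k+1}=D_k\setminus\mB_{\mN,k}$. A \emph{face} is a nonempty level set of the map
\[x\mapsto\big(\operatorname{sgn}(z_i(x)-b_i)\big)_{i\le N}\in\{-,0,+\}^N.\]
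The faces of dimension $n$ are the \emph{activation regions}. Up to a null set, each linear region is a union of these. We study
\[v_k(K)=\vol_{n-k}(\mB_{\mN,k}\cap K),\qquad R(K)=\#\{\text{activation regions meeting }K\}.\]

We always take $1\le k\le n$. We write $\norm{Y}_p=(\E|Y|^p)^{1/p}$, and $C_k$ denotes a constant that depends only on $k$ and may change between occurrences. The intrinsic volumes of a compact convex set are $V_0,\dots,V_n$. Thus $V_n$ is the volume, $V_{n-1}$ is half the surface area, and $V_0=1$; all vanish on the empty set. For a convex body $K$ and $\tau>0$, define
\[\Lambda=\Cb\sum_{i=1}^N\Lip_K(z_i),\qquad M_k=\sum_{r=0}^k\frac{\tau^r}{r!}\,V_{n-k+r}(K),\]
where $\Lip_K$ is the Lipschitz constant on $K$.

\begin{theorem}\label{T:main}
Assume A. For every convex body $K\subset\R^n$, every $\tau>0$ and every integer $p\ge1$,
\begin{align}
\norm{v_k(K)\one_{\{\Lambda\le\tau\}}}_p&\le(2p)^k\,2^{k(p-1)/2}\,M_k,\label{E:mom-v}\\
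\norm{R(K)\one_{\{\Lambda\le\tau\}}}_p&\le2^{n(p-1)/2}\,M_n.\label{E:mom-R}
\end{align}
Consequently,
\begin{align}
\P\big(v_k(K)\ge tM_k,\ \Lambda\le\tau\big)&\le2^{-\frac{(\log t)^2}{2k}+C_k\log t\,\log\log t}&&(t\ge4),\label{E:tail-v}\\
\P\big(R(K)\ge tM_n,\ \Lambda\le\tau\big)&\le t^{-1/2}\,2^{-\frac{(\log t)^2}{2n}}&&(t\ge1).\label{E:tail-R}
\end{align}
\end{theorem}

If all gradients are bounded by $\Cg$, take $\tau=\Cg\Cb N$, so that $\Lambda\le\tau$ always holds. The leading term of $M_k$ is then $(\Cg\Cb N)^k\vol_n(K)/k!$, the order of the bound on the mean in \citet{hra}. For the unit cube, $V_{n-j}(K)=\binom nj$, and so $M_k\le(\tau+n)^k/k!$. The next theorem shows that the leading constants in both tail exponents are optimal.

\begin{theorem}\label{T:sharp}
Let $K=[0,1]^n$ and let $h\ge1$ be an integer. There is a network with $6h$ hidden layers of width $2k$, no skip connections, deterministic weights and independent uniform biases, for which $\Cb=1$, $\Lambda=N=12kh$, and
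\[\P\big(v_k(K)\ge tN^k\big)\ge2^{-\frac{(\log t)^2}{2k}-C_k\log t\,\log\log t}\]
whenever $t\ge4$ and $N\ge C_k\log t$. For integers $8\le p\le h$ it also satisfies
\[\norm{v_k(K)}_p\ge(2400kp^2)^{-k}\,2^{kp/2}N^k.\]
When $k=n$, both bounds hold for $R(K)$ as well.
\end{theorem}

At initialization, gradients are usually controlled through their moments at a fixed input. This is enough for our purposes, and $K$ need not be convex.

\begin{theorem}\label{T:moments}
Assume A. Let $p\ge1$ and $q\ge8kp$ be real, and suppose that $\E\norm{\nabla z_i(x)}^q\le\Cg^q$ for every $i$ and almost every $x$. Put $\tau=\Cg\Cb N$. Let $K\subset\R^n$ be a bounded Borel set, and let $U$ be the set of points within distance $\sqrt n/\tau$ of $K$. Then
\[\norm{v_k(K)}_p\le C_k\,(p\sqrt q)^k\;2^{\frac{kp}2\left(1+\frac{8kp}q\right)}\;\tau^k\vol_n(U).\]
When $k=n$, the same bound holds for $R(K)$.
\end{theorem}

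With $q=8kp^2$, the factor in front of $\tau^k\vol_n(U)$ is $C_kp^{2k}2^{kp/2}$. This matches Theorem \ref{T:sharp} up to a power of $p$.

\begin{corollary}\label{C:init}
Let $\mN$ be fully connected with hidden widths $n_1,\dots,n_L$ and independent parameters, and put $\beta=\sum_\ell1/n_\ell$. Suppose each weight is $\sqrt{2/\text{fan-in}}$ times a sample from a symmetric subgaussian law $\mu$ of variance $1$. Suppose the biases are symmetric with densities at most $\Cb$. Let $K$ be a bounded Borel set, and let $U$ be its closed neighborhood of radius $\sqrt n/(\Cb N)$. For each $\theta\in(0,1]$ there is $C=C(k,\mu,\theta)$ such that, with $\sigma^2=(1+\theta)k+C\beta$,
\[\norm{v_k(K)}_p\le C\,2^{\sigma^2p/2}\,(\Cb N)^k\vol_n(U)\qquad\text{for all }p\ge1.\]
Hence $v_k(K)$ exceeds $Ct(\Cb N)^k\vol_n(U)$ with probability at most $2^{-(\log t)^2/(2\sigma^2)}$ when $\log t\ge\sigma^2$.
\end{corollary}

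In the remaining three results, $K$ is a convex body and the notation is that of Theorem \ref{T:main}. The first shows that the lower bound of order $1/N$ on the distance to the boundary, which \citet{hra} prove in expectation, holds for all but very few networks.

\begin{corollary}\label{C:dist}
Assume A, and let $\bar d$ be the average of $\mathrm{distance}(x,\mB_\mN)$ over $x\in K$, with the network held fixed. For $t\ge1$,
\[\P\Big(\bar d\le\frac{\vol_n(K)}{4tM_1},\ \Lambda\le\tau\Big)\le t^{-1/2}\,2^{-(\log t)^2/2}.\]
\end{corollary}

The second applies to parameters that need not satisfy A, such as those produced by training.

\begin{corollary}\label{C:train}
Let $\P$ be a law of the parameters satisfying A. Let $\mathbb Q$ be any law under which $\Lambda\le\tau$ almost surely, and let $D=\mathrm{KL}(\mathbb Q\,\|\,\P)$, measured in bits. Then
\[\E_{\mathbb Q}\Big[\big(\log^+(R(K)/M_n)\big)^2\Big]\le2n(D+3).\]
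\end{corollary}

For fixed $n$ and $K$, and $\tau$ polynomial in $N$, producing $2^{cN}$ regions thus takes $\Omega(N^2)$ bits. A first moment bound gives only $\Omega(N)$ bits.

Finally, the line or slice on which regions are counted may be chosen after the network has been drawn.

\begin{theorem}\label{T:slices}
Assume A. Let $R_k^*$ be the maximum, over $k$-dimensional affine subspaces $E$, of the number of activation regions of the restriction $\mN|_E$ that meet $K$. There is $C=C(n,K)$ such that, for $\tau\ge1$ and $t\ge2$,
\[\P\big(R_k^*>Ct\tau^k,\ \Lambda\le\tau\big)\le\tau^n\,t^C\,2^{-\frac{(\log t)^2}{2k}}.\]
\end{theorem}

Taking $\log t=\sqrt{2kn\log\tau}+2kC$ makes the right side tend to $0$ as $\tau\to\infty$. So in fixed dimension, with bounded gradients and bias densities, with high probability \emph{every} line meets at most $N2^{O(\sqrt{\log N})}$ regions inside $K$.

\section{Conclusions and Further Work}
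Under the hypotheses that make linear regions few on average, large counts are much rarer than the average suggests. Every moment has a bound of the same order in $N$ as the mean, and with bounded gradients the heaviest possible tail is log-normal with an explicit constant.

Two questions remain. Our bounds do not identify the coefficient of $\log t\log\log t$ in the tail exponent. In addition, our extremal networks are narrow and have chosen weights. We do not claim that Corollary \ref{C:init} is sharp for wide networks with independent weights, whose tails may be lighter.

\appendix

\section{Formal Statement of Results for General Piecewise Linear Activations}\label{S:general}
Replace ReLU by a continuous piecewise linear function with $T\ge1$ breakpoints. Let $\delta$ be the least distance between two breakpoints, with $\delta=\infty$ if $T=1$. A face now records, for each $i$, which breakpoint or which open interval of linearity contains $z_i(x)-b_i$.

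\begin{theorem}\label{T:general}
For such an activation, \eqref{E:mom-v} and \eqref{E:mom-R} hold with $T\Lambda$ in place of $\Lambda$, and with $(T+1)^{k(p-1)/2}$ and $(T+1)^{n(p-1)/2}$ in place of $2^{k(p-1)/2}$ and $2^{n(p-1)/2}$. Theorem \ref{T:moments} holds as stated with $\max\{T\Cb,2/\delta\}$ in place of $\Cb$.
\end{theorem}

By the second statement, the rate $2^{kp/2}$ at which moments can grow does not increase with the number of breakpoints. We work with ReLU below and give the necessary changes in Appendix \ref{S:general-pf}.

\section{Outline of Proof of Theorem \ref{T:main}}\label{S:outline}
Let $\mF_i$ be the $\sigma$-algebra generated by the weights and $b_1,\dots,b_i$. The function $z_i$ is $\mF_{i-1}$-measurable. The \emph{faces at stage $i$} are defined using the first $i$ neurons only, so the single face at stage $0$ is $\R^n$.

By induction, each face $F$ at stage $i-1$ is a relatively open convex polyhedron, and $z_i$ is affine on its closure. At step $i$, either the sign of $z_i-b_i$ is constant on $F$ and $F$ is unchanged, or $F$ \emph{splits} into two faces $F^\pm$ of the same dimension and a face $F^0$ of dimension one less.

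The first step relates faces to the boundary of the linear regions. It needs no genericity assumption.

\begin{proposition}\label{P:faces}
For all weights and biases, $\mB_{\mN,k}$ is contained in the union of the faces of codimension at least $k$.
\end{proposition}

Next, fix $\ep\ge0$ and define, for $0\le j\le n$ and with the convention $0^0=1$,
\[X_j(i)=\sum_{\text{faces }F\text{ at stage }i}\ep^{\codim F}\,V_{n-j}(\overline F\cap K).\]
Then $X_j(0)=V_{n-j}(K)$ and $X_0(i)=\vol_n(K)$. Since $V_{n-k}=\vol_{n-k}$ on convex sets of dimension at most $n-k$, Proposition \ref{P:faces} gives the first of the two bounds
\begin{equation}\label{E:dominate}
v_k(K)\le\ep^{-k}X_k(N)\quad(\ep>0),\qquad R(K)\le X_n(N)\quad(\ep\ge0).
\end{equation}
The second holds because $V_0=1$. A small weight $\ep$ lets $X_k$ see the lower-dimensional faces while keeping its growth per step close to a doubling.

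\begin{proposition}\label{P:step}
Put $\kappa=2+\ep$ and $a_i=(1+\ep)\Cb\Lip_K(z_i)$. For $j\ge1$,
\begin{equation}\label{E:step}
X_j(i-1)\le X_j(i)\le\kappa X_j(i-1),\qquad
\E[X_j(i)-X_j(i-1)\mid\mF_{i-1}]\le a_iX_{j-1}(i-1).
\end{equation}
\end{proposition}

The last step uses nothing about networks.

\begin{proposition}\label{P:moments}
Let $X_0,\dots,X_k$ be nonnegative adapted processes with deterministic initial values, with $X_0$ constant. Suppose that \eqref{E:step} holds for $1\le j\le k$, where $\kappa\ge1$ is a constant and $a_i\ge0$ is $\mF_{i-1}$-measurable. Then for every $s\ge0$ and every integer $p\ge1$,
\[\norm{X_k(N)\one_{\{a_1+\dots+a_N\le s\}}}_p\le\kappa^{k(p-1)/2}\sum_{r=0}^k\frac{s^r}{r!}X_{k-r}(0).\]
\end{proposition}

\section{Proof of Theorem \ref{T:main}}\label{S:main-pf}

\subsection{Proof of Proposition \ref{P:faces}}
Let $x$ lie in a face $F$, and let $E$ be the linear space parallel to $F$. We claim that if $f$ is a pre-activation or the output, then there is a linear map $\lambda_f$ on $E$ with
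\[f(y+w)=f(y)+\lambda_f(w)\qquad\text{for $y$ near $x$ and small }w\in E.\]
This property is preserved by linear combinations, so it suffices to pass from $z_i$ to its post-activation. If $z_i(x)\ne b_i$, the post-activation is an affine function of $z_i$ near $x$. If $z_i(x)=b_i$, then $z_i$ is constant on $F$, so $\lambda_{z_i}=0$ and the post-activation is unchanged by the translation. This proves the claim. In both cases the sign of $z_i-b_i$ is also unchanged.

Near $x$, therefore, all faces and the set $\mB_\mN$ are invariant under small translations along $E$. So are the sets $D_k$, which are obtained from $\mB_\mN$ by local conditions. Any other face whose closure contains $x$ has direction space containing $E$. Its dimension must exceed $\dim F$, since otherwise it would lie in $x+E$ and meet $F$.

Let $S_k$ be the union of the faces of codimension at least $k$. The network is affine on each open face, so $D_1\subset S_1$. Suppose that $D_k\subset S_k$, and that $x\in D_k$ lies in a face $F$ of codimension exactly $k$. By the preceding paragraph, $S_k$ agrees with $F$ near $x$, and by invariance so does $D_k$. Thus $x\in\mB_{\mN,k}$, which shows $D_{k+1}\subset S_{k+1}$. By induction, $\mB_{\mN,k}\subset D_k\subset S_k$ for all $k$. \qed

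\subsection{Proof of Proposition \ref{P:step}}
We use three standard facts about the intrinsic volumes of compact convex sets \citep{schneider}. They are monotone under inclusion. If a hyperplane cuts $P$ into closed halves $P^\pm$ with intersection $P^0$, then $V_m(P^+)+V_m(P^-)=V_m(P)+V_m(P^0)$. Finally, Kubota's formula in the Gaussian form of \citet{tsirelson} states that
\begin{equation}\label{E:kubota}
\E\vol_m(G_mP)=c_mV_m(P),\qquad c_m=\prod_{l=1}^m\E\chi_l,
\end{equation}
where $G_m$ is an $m\times n$ standard Gaussian matrix and $\chi_l$ is the norm of a standard Gaussian vector in $\R^l$.

\begin{lemma}\label{L:slice}
For a compact convex set $P\subset\R^n$, a unit vector $u$ and $0\le m<n$,
\[\int_\R V_m\big(P\cap\{u\cdot x=t\}\big)\,dt\le V_{m+1}(P).\]
\end{lemma}

\begin{proof}
The vector $g=G_{m+1}u$ is independent of the restriction of $G_{m+1}$ to $u^\perp$. Rotate $\R^{m+1}$ so that $g$ points along the first axis. This preserves volumes and turns $G_{m+1}$ into a matrix with first row $\norm gu+w$ and remaining rows $\Gamma$. Here $w$ and the $m$ rows of $\Gamma$ are standard Gaussian vectors in $u^\perp$, independent of each other and of $g$. For fixed $\Gamma$, put
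\[\Phi(v)=\vol_{m+1}\{(v\cdot x,\Gamma x):x\in P\}.\]
By Fubini's theorem, $\Phi(v)$ is the integral over $y\in\Gamma P$ of $\max v\cdot x-\min v\cdot x$, where $x$ ranges over $P\cap\Gamma^{-1}y$. So $\Phi$ is convex and positively homogeneous. Jensen's inequality in $w$ gives
\[c_{m+1}V_{m+1}(P)=\E\,\Phi(\norm gu+w)\ge\E\chi_{m+1}\cdot\E\,\Phi(u).\]
Slicing in the first coordinate instead gives $\Phi(u)=\int\vol_m\big(\Gamma(P\cap\{u\cdot x=t\})\big)dt$. Each slice is parallel to $u^\perp$, on which $\Gamma$ has the law of $G_m$. By \eqref{E:kubota}, $\E\,\Phi(u)$ is $c_m$ times the integral in the lemma.
\end{proof}

Let $F$ be a face at stage $i-1$ that splits, and put $P=\overline F\cap K$. The closures of $F^\pm$ and $F^0$ meet $K$ in the two halves of $P$ and in $P^0=P\cap\{z_i=b_i\}$. By additivity, the split increases $X_j$ by exactly
\[(1+\ep)\,\ep^{\codim F}\,V_{n-j}(P^0).\]
Since $0\le V_{n-j}(P^0)\le V_{n-j}(P)$, the first part of \eqref{E:step} follows.

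For the second part, let $F$ be any face at stage $i-1$, and again put $P=\overline F\cap K$. On $P$ we can write $z_i(x)=\lambda\,u\cdot x+c$ with $\norm u=1$ and $0\le\lambda\le\Lip_K(z_i)$. Assumption A and Lemma \ref{L:slice} give
\[\E\big[V_{n-j}(P\cap\{z_i=b_i\})\mid\mF_{i-1}\big]\le\Cb\int_\R V_{n-j}(P\cap\{z_i=t\})\,dt\le\Cb\,\lambda\,V_{n-j+1}(P),\]
where the integral vanishes if $\lambda=0$. Multiply by $(1+\ep)\ep^{\codim F}$ and sum over $F$. \qed

\subsection{Proof of Proposition \ref{P:moments}}
For $\bj=(j_1,\dots,j_p)\in\{0,\dots,k\}^p$, define
\[\omega(\bj)=\sum_{u<v}\min\{j_u,j_v\},\qquad Y_\bj(i)=\kappa^{-\omega(\bj)}\prod_{u=1}^pX_{j_u}(i).\]
Writing $\be_u$ for the $u$th coordinate vector, we first show that
\begin{equation}\label{E:drift}
\E[Y_\bj(i)\mid\mF_{i-1}]\le Y_\bj(i-1)+a_i\sum_{u:\,j_u\ge1}Y_{\bj-\be_u}(i-1).
\end{equation}
By symmetry we may assume $j_1\le\dots\le j_p$. Let $X$ and $X'$ denote values at times $i-1$ and $i$. Telescoping and then using $X'\le\kappa X$,
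\[\prod_uX'_{j_u}-\prod_uX_{j_u}=\sum_u(X'_{j_u}-X_{j_u})\prod_{v<u}X_{j_v}\prod_{v>u}X'_{j_v}\le\sum_u\kappa^{p-u}(X'_{j_u}-X_{j_u})\prod_{v\ne u}X_{j_v}.\]
Terms with $j_u=0$ vanish. In each other term, the increment has conditional mean at most $a_iX_{j_u-1}$, and
\[\omega(\bj)-\omega(\bj-\be_u)=\#\{v\ne u:j_v\ge j_u\}\ge p-u.\]
Multiplying by $\kappa^{-\omega(\bj)}$ proves \eqref{E:drift}.

Now set $s_i=s-a_1-\dots-a_i$, which is $\mF_{i-1}$-measurable, and
\[\pi_\bj(y)=\prod_{u=1}^p\frac{y^{k-j_u}}{(k-j_u)!},\qquad W_i=\one_{\{s_i\ge0\}}\sum_\bj\pi_\bj(s_i)\,Y_\bj(i).\]
Each $\pi_\bj$ is convex on $[0,\infty)$, with derivative $\pi_\bj'=\sum_{u:\,j_u<k}\pi_{\bj+\be_u}$. Inserting \eqref{E:drift} and collecting the coefficient of each $Y_\bj(i-1)$ gives
\[\E[W_i\mid\mF_{i-1}]\le\one_{\{s_i\ge0\}}\sum_\bj\big(\pi_\bj(s_i)+a_i\pi'_\bj(s_i)\big)Y_\bj(i-1)\le W_{i-1},\]
where the last step uses convexity and $s_i+a_i=s_{i-1}$. Hence $\E W_N\le W_0$. Keeping only $\bj=(k,\dots,k)$ in $W_N$, and using $\kappa^{-\omega(\bj)}\le1$ in $W_0$, we obtain
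\[\kappa^{-kp(p-1)/2}\,\E\big[X_k(N)^p\one_{\{s_N\ge0\}}\big]\le\Big(\sum_{r=0}^k\frac{s^r}{r!}X_{k-r}(0)\Big)^p.\]
Taking $p$th roots finishes the proof. \qed

\subsection{Completing the Proof}
Propositions \ref{P:step} and \ref{P:moments}, with $s=(1+\ep)\tau$, give
\begin{equation}\label{E:X}
\norm{X_k(N)\one_{\{\Lambda\le\tau\}}}_p\le(2+\ep)^{k(p-1)/2}(1+\ep)^kM_k.
\end{equation}
By \eqref{E:dominate}, the choice $\ep=0$, $k=n$ proves \eqref{E:mom-R}. For \eqref{E:mom-v}, take $\ep=1/p$, and use $2+\ep\le2(1+\ep)$ and $(1+1/p)^{(p+1)/2}\le2$.

For the tails, let $t>1$, put $u=(\log t)/k$, and choose $p=\lceil u\rceil=u+\eta$ with $0\le\eta<1$. Then
\begin{equation}\label{E:markov}
2^{kp(p-1)/2}\,t^{-p}=2^{-k(u+\eta)(u+1-\eta)/2}\le2^{-ku(u+1)/2}=t^{-1/2}\,2^{-(\log t)^2/(2k)}.
\end{equation}
Markov's inequality now gives \eqref{E:tail-R}. It also gives \eqref{E:tail-v}, because $(2p)^{kp}\le2^{C_k\log t\log\log t}$ for $t\ge4$. \qed

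\section{Proof of Theorem \ref{T:sharp}}
\textbf{The network.} On $[0,1]$, define $f_0(x)=x$ and
\[f_\ell=\min\{f_{\ell-1},\,2c_\ell-f_{\ell-1}\}+\eta_\ell,\qquad\ell=1,\dots,6h.\]
Thus step $\ell$ folds the graph at height $c_\ell$ and then shifts it. The variables $c_\ell,\eta_\ell$ are independent. Each $\eta_\ell$ is uniform on $[3,4]$. The height $c_\ell$ is uniform on $[-3,5]$ if $\ell\equiv1\pmod3$, and on $[0,1]$ otherwise. We group the steps into $2h$ \emph{rounds} of three. The three steps of a round send values in $[-3,5]$ successively into $[-8,9]$, $[-6,5]$ and $[-3,5]$. So every round starts with values in $[-3,5]$.

Layer $\ell$ consists of the two neurons
\[u_\ell=\Relu(f_{\ell-1}-c_\ell),\qquad u'_\ell=\Relu(f_{\ell-1}+\eta_\ell+10).\]
The second is active on all of $[0,1]$. Hence $u'_\ell-2u_\ell=f_\ell+10$, and we use this as the pre-activation of both neurons in the next layer. Up to deterministic shifts the biases are $c_\ell$ and $-\eta_\ell$, so we may take $\Cb=1$. Every pre-activation has slopes $\pm1$ on $[0,1]$.

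Run $k$ independent copies on the coordinates $x_1,\dots,x_k$ and add their outputs. Then $\Lambda=N=12kh$. In the interior of $K$, the set $\mB_\mN$ is a grid of coordinate hyperplanes. So $v_k(K)$ is at least the product of the numbers of kinks of the $k$ copies in $(0,1)$, and when $k=n$ so is $R(K)$.

\textbf{One copy.} Let $w$ be the length of the range of the current function on $[0,1]$. Since the slopes are $\pm1$, every linear piece has length at most $w$, so there are at least $1/w-1$ kinks. No fold increases $w$. A fold at a height inside the range replaces $w$ by the length of the longer of the two parts.

The first fold of a round falls in the range with probability $w/8$, and it then reduces $w$ by $w/4$ on average. By Jensen's inequality, the mean $\bar w_i$ of $w$ after $i$ rounds satisfies $\bar w_{i+1}\le\bar w_i-\bar w_i^2/32$. Thus $1/\bar w_{i+1}\ge1/\bar w_i+1/32$, and $\bar w_h\le32/h$. After $h$ rounds, therefore, $w\le64/h$ with probability at least $1/2$.

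Fix an integer $m$ with $8\le m\le h$. From the remaining $h$ rounds take $m$ consecutive blocks, numbered $0,\dots,m-1$, each of $\lfloor h/m\rfloor\ge h/(2m)$ rounds. Put
\[\rho_j=\frac{64}h\Big(\frac{1+1/m}2\Big)^j.\]
Suppose $w\le\rho_j$ at the start of block $j$. A fold within $w/(2m)$ of the midpoint of the range makes $w\le\rho_{j+1}$. As long as $w>\rho_{j+1}$, each round contains such a fold with conditional probability at least $\rho_{j+1}/(8m)$. So the block ends with $w\le\rho_{j+1}$ with conditional probability at least
\[1-\exp\Big(-\frac h{2m}\cdot\frac{\rho_{j+1}}{8m}\Big)\ge1-\exp\big(-2^{1-j}m^{-2}\big)\ge2^{-j}m^{-2}.\]
The first $h$ rounds and all $m$ blocks thus succeed with probability at least
\[2^{-1-m(m-1)/2}\,m^{-2m}\ge2^{-m^2/2}\,m^{-2m}.\]
In that event $w\le\rho_m\le64e\,2^{-m}/h$. Since $64e<174$ and $2^mh\ge2048$, there are then at least $2^mh/200$ kinks.

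\textbf{All copies.} By independence,
\[\P\Big(v_k(K)\ge\Big(\frac{2^mN}{2400k}\Big)^k\Big)\ge2^{-km^2/2}\,m^{-2km}\qquad(8\le m\le h).\]
The choice $m=\lceil(\log t)/k+\log(2400k)\rceil$ is admissible when $N\ge C_k\log t$, and it gives the tail bound. The choice $m=p$ gives the moment bound. \qed

\section{Proofs of Theorems \ref{T:moments} and \ref{T:slices}}
These two proofs compare scales in input space, and they use only the oscillation $\osc_Bz=\max_Bz-\min_Bz$ of pre-activations on small sets. We allow $\mF_0$ to contain auxiliary variables independent of the network, which does not affect A.

For a compact convex set $B$ and $\ep\in(0,1]$, let
\[H(B)=\#\{i:b_i\in z_i(B)\},\qquad Z(B)=\sum_{\text{faces }F\text{ meeting }B}\ep^{\codim F}.\]
The function $Z$ is subadditive over covers. Consider the same sum at each stage. If $b_i\notin z_i(B)$, then $z_i-b_i$ has a constant nonzero sign on $B$, and step $i$ does not change the sum. Otherwise, step $i$ multiplies it by at most $2+\ep$. Hence
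\begin{equation}\label{E:ZH}
Z(B)\le(2+\ep)^{H(B)}.
\end{equation}

\begin{lemma}\label{L:chain}
Let $B_1\supset\dots\supset B_J$ be $\mF_0$-measurable compact convex sets, and let $0<\alpha\le1$. Suppose $\Cb\osc_{B_j}z_i\le2^{-\alpha j}a_i$ for all $i,j$, where $a_i$ is $\mF_{i-1}$-measurable. Then for $y,s\ge0$,
\[\P\Big(\sum_jH(B_j)\ge y,\ \sum_ia_i\le s\Big)\le e^{sJ/2}\,2^{-\alpha y}.\]
\end{lemma}

\begin{proof}
Let $d_i=\#\{j:b_i\in z_i(B_j)\}$, so that $\sum_id_i=\sum_jH(B_j)$. The sets are nested, so A gives $\P(d_i\ge j\mid\mF_{i-1})\le2^{-\alpha j}a_i$. Therefore
\[\E[2^{\alpha d_i}\mid\mF_{i-1}]\le1+\sum_{j=1}^J\big(2^{\alpha j}-2^{\alpha(j-1)}\big)2^{-\alpha j}a_i\le e^{Ja_i/2}.\]
It follows that $\E\prod_i2^{\alpha d_i}e^{-Ja_i/2}\le1$. Now apply Markov's inequality.
\end{proof}

\begin{lemma}\label{L:cube}
Let $Q$ be an $\mF_0$-measurable $k$-dimensional cube in $\R^n$, and let $7/8\le\alpha\le1$. Suppose $\Cb\osc_{Q'}z_i\le2^{-\alpha j}a_i$ for every closed dyadic subcube $Q'$ of each generation $j\ge0$, where $a_i$ is $\mF_{i-1}$-measurable. Put $A=\sum_ia_i$ and $\gamma=\alpha^{-1}\log(2+\ep)\in[1,2]$. Then for all real $m,s\ge1$,
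\[\norm{Z(Q)\one_{\{A\le s\}}}_m\le C_k\,s^{k/\alpha}\,2^{k\gamma m/2}.\]
\end{lemma}

\begin{proof}
First let $s=1$, and suppose $Z(Q)>2^{kJ}$ for an integer $J\ge0$. By subadditivity there are nested subcubes $Q_1\supset\dots\supset Q_J$, with $Q_j$ of generation $j$, such that $Z(Q_j)>2^{k(J-j)}$. By \eqref{E:ZH}, they satisfy $\alpha\sum_jH(Q_j)\ge kJ(J-1)/(2\gamma)$. There are $2^{kJ}$ possible chains, so Lemma \ref{L:chain} gives
\[\P\big(Z(Q)>2^{kJ},\ A\le1\big)\le2^{kJ}e^{J/2}\,2^{-kJ(J-1)/(2\gamma)}\le2^{3kJ-kJ^2/(2\gamma)}.\]
Completing the square in $J$,
\[\E\big[Z(Q)^m\one_{\{A\le1\}}\big]\le1+\sum_{J\ge0}2^{km(J+1)+3kJ-kJ^2/(2\gamma)}\le C_k\,2^{km+k\gamma(m+3)^2/2}.\]
Taking $m$th roots proves the case $s=1$.

For general $s$, let $j_0=\lceil\alpha^{-1}\log s\rceil$. There are at most $2^ks^{k/\alpha}$ subcubes of generation $j_0$. Apply the first case to each of them, with $2^{-\alpha j_0}a_i$ in place of $a_i$, and add the bounds.
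\end{proof}

\subsection{Proof of Theorem \ref{T:moments}}
\textbf{Reduction to one cube.} We may assume $K\ne\emptyset$. Put $\ep=1/p$ and $r=\sqrt{n/k}/\tau$. Let $x$ be uniform in $U$, and let $O$ be a uniformly random $n\times k$ matrix with orthonormal columns, independent of each other and of the network. Consider the cube $Q=x+rO[0,1]^k$ and the event $\Omega=\{Q\subset U\}$. The cube has diameter $\sqrt n/\tau$, so $\Omega$ holds whenever $Q$ meets $K$.

Let $F$ be a face of codimension $k$, and let the columns of $\nu$ be an orthonormal basis of its normal space. The points $x$ for which $Q$ meets $F\cap K$ form the set $(F\cap K)-rO[0,1]^k$. This set lies in $U$ and has volume
\[r^k\,|\det(\nu^TO)|\,\vol_{n-k}(F\cap K).\]
A standard Gaussian $n\times k$ matrix factors as $G=OS$ with $S$ triangular and independent of $O$. Hadamard's inequality gives $\E|\det S|\le n^{k/2}$, so
\[\E|\det(\nu^TO)|=\E|\det(\nu^TG)|\big/\E|\det S|\ge n^{-k/2}/C_k.\]
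Summing over $F$ and using Proposition \ref{P:faces}, we find that for every network
\[v_k(K)\le C_k\,p^k\tau^k\vol_n(U)\;\E_{x,O}\big[Z(Q)\one_\Omega\big].\]
When $k=n$ the same holds for $R(K)$, because an activation region that meets $K$ is met inside $K$ by $Q$ for a set of $x$ of volume at least $r^n$. By Jensen's inequality, it remains to show that
\begin{equation}\label{E:goal}
\norm{Z(Q)\one_\Omega}_p\le C_k\,q^{k/2}\,2^{\frac{kp}2(1+8kp/q)},
\end{equation}
where the norm is taken over the network, $x$ and $O$ together.

\textbf{Oscillations.} Morrey's inequality with exponent $2k$, followed by H\"older's inequality, says that the oscillation of a Lipschitz function on a $k$-cube is at most $C_k$ times the side length times the $L^q$ average of the norm of its gradient. Passing from $Q$ to a subcube of generation $j$ increases this average by a factor of at most $2^{jk/q}$. So the hypothesis of Lemma \ref{L:cube} holds almost surely with $\alpha=1-k/q$ and
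\[a_i=C_k\,\Cb\,r\Big(\int_{[0,1]^k}\norm{O^T\nabla z_i(x+rOw)}^q\,dw\Big)^{1/q}.\]
For a unit vector $u$ we have $\E\norm{O^Tu}^q=\E\chi_k^q/\E\chi_n^q\le((k+q)/n)^{q/2}$. Substituting $y=x+rOw$ for fixed $O$ and $w$, we get
\[\E\Big[\one_\Omega\norm{O^T\nabla z_i(x+rOw)}^q\Big]\le\frac1{\vol_n(U)}\int_U\E\norm{O^T\nabla z_i(y)}^q\,dy\le\Cg^q\Big(\frac{k+q}n\Big)^{q/2}.\]
By the choice of $r$, this gives $\norm{a_i\one_\Omega}_q\le C_k\sqrt q/N$. Hence $\norm{A\one_\Omega}_q\le s_0$, where $s_0=C_k\sqrt q\ge1$.

\textbf{Summing over the size of $A$.} Define $m$ by $1/p-1/m=4k/q$. Since $q\ge8kp$, we have $m\le p(1+8kp/q)\le2p$. Divide $\Omega$ into the part $\Omega_0$ where $A\le s_0$ and the parts $\Omega_l$ where $2^{l-1}s_0<A\le2^ls_0$, for $l\ge1$. Then $\P(\Omega_l)\le2^{-q(l-1)}$ for all $l\ge0$. H\"older's inequality and Lemma \ref{L:cube} give
\[\norm{Z(Q)\one_\Omega}_p\le\sum_{l\ge0}C_k(2^ls_0)^{k/\alpha}\,2^{k\gamma m/2}\,2^{-4k(l-1)}\le C_k\,s_0^{k/\alpha}\,2^{k\gamma m/2},\]
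where the series converges because $k/\alpha\le8k/7$. As $k/\alpha=k+k^2/(q-k)$, we have $s_0^{k/\alpha}\le C_kq^{k/2}$. Finally,
\[\gamma\le\Big(1+\frac1p\Big)\Big(1+\frac1{7p}\Big)\le1+\frac2p,\]
so $\gamma m\le m+4$. This proves \eqref{E:goal}. \qed

\subsection{Proof of Theorem \ref{T:slices}}
Let $J=\lfloor(\log t)/k\rfloor$. We may assume $J\ge1$, since otherwise the stated bound exceeds $1$ for large $C$. Fix a $2^{-J}/\tau$-net of $K$ with at most $C(2^J\tau)^n$ points. For a net point $y$, let $B_j(y)$ be the intersection of $K$ with the closed ball of radius $(\sqrt k+1)2^{-j}/\tau$ about $y$.

For any $E$, the set $E\cap K$ is covered by at most $C\tau^k$ cubes $Q\subset E$ of side $1/\tau$. The number of activation regions of $\mN|_E$ meeting $Q\cap K$ is subadditive in $Q$, and as in \eqref{E:ZH} it is at most $2^{H(Q\cap K)}$. If $R_k^*>Ct\tau^k$, this number exceeds $2^{kJ}$ for some $E$ and some such cube. As in Lemma \ref{L:cube}, we obtain nested dyadic subcubes $Q_1\supset\dots\supset Q_J$ that meet $K$ and satisfy $H(Q_j\cap K)\ge k(J-j)$. Choose a net point $y$ within $2^{-J}/\tau$ of a point of $Q_J\cap K$. Then $Q_j\cap K\subset B_j(y)$ for every $j$, and so
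\[\sum_{j=1}^JH(B_j(y))\ge kJ(J-1)/2.\]
This event no longer involves $E$. Lemma \ref{L:chain} applies to it with $\alpha=1$, $s=2(\sqrt k+1)$ and $a_i=s\,\Cb\Lip_K(z_i)/\tau$. A union bound over the net shows that the probability in the theorem is at most
\[C(2^J\tau)^n\,e^{sJ/2}\,2^{-kJ(J-1)/2}\le\tau^n\,t^{C'}\,2^{-(\log t)^2/(2k)},\]
with $C'=C'(n,K)$. \qed

\section{Proofs of Corollaries \ref{C:init}--\ref{C:train}}

\subsection{Proof of Corollary \ref{C:init}}
We need the following estimate, in which $C$ depends only on $\mu$:
\begin{equation}\label{E:grad}
\big(\E\norm{\nabla z(x)}^q\big)^{1/q}\le C\sqrt q\,e^{Cq\beta}\qquad(q\ge2).
\end{equation}
Estimates of this type, and the symmetry argument behind them, are due to \citet{nica}. We include a proof because we need uniformity in $q$.

Fix $x$. Almost surely no pre-activation equals its bias at $x$. Let $J_\ell$ be the Jacobian at $x$ of the post-activations of layer $\ell$, and put $g_\ell=\norm{J_\ell}_F^2/n_\ell$, with $J_0$ the identity and $n_0=n$. Condition on the layers before $\ell$, and suppose $g_{\ell-1}>0$, since otherwise all later gradients vanish.

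A neuron $z$ in layer $\ell$ has $\nabla z=\sqrt{2/n_{\ell-1}}\,J_{\ell-1}^T\xi$, where $\xi$ has independent entries of law $\mu$. By the singular value decomposition, $\norm{\nabla z}^2/(2g_{\ell-1})$ is a convex combination of squares $(u\cdot\xi)^2$ with $\norm u=1$. It therefore has mean $1$ and subexponential norm at most $C$. Changing the signs of $\xi$ and of the bias of $z$ preserves their law and $\norm{\nabla z}$, and it switches $z$ between on and off. So $g_\ell/g_{\ell-1}$ is the average $\bar Y$ of the $n_\ell$ independent variables $\one_{\{z\text{ on}\}}\norm{\nabla z}^2/g_{\ell-1}$, each with mean $1$ and subexponential norm at most $C$.

Let $m\ge1$. If $m\le cn_\ell$, for a small constant $c$, the standard bound on subexponential moment generating functions \citep[Ch.~2]{vershynin} gives $\E\bar Y^m\le\E e^{m(\bar Y-1)}\le e^{Cm^2/n_\ell}$. If $m>cn_\ell$, Bernstein's inequality gives
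\[\norm{\bar Y}_m\le1+C\big(\sqrt{m/n_\ell}+m/n_\ell\big)\le e^{C'm/n_\ell}.\]
Iterating over layers from $g_0=1$ yields $\E g_\ell^m\le e^{Cm^2\beta}$. Since $\E\norm{\nabla z}^q\le(Cq)^{q/2}\,\E g_{\ell-1}^{q/2}$, we obtain \eqref{E:grad}.

Now apply Theorem \ref{T:moments} with $q=16kp/\theta$ and with $\Cg\ge1$ equal to the right side of \eqref{E:grad}. The neighborhood in that theorem is contained in $U$. With constants now depending on $k,\mu,\theta$, we get
\[\norm{v_k(K)}_p\le C(pq)^k\,2^{kp(1+\theta/2)/2}\,e^{Cp\beta}\,(\Cb N)^k\vol_n(U).\]
The moment bound follows from $(pq)^k\le C2^{\theta kp/4}$. For the tail, use Markov's inequality with $p=(\log t)/\sigma^2$. \qed

\subsection{Proof of Corollary \ref{C:dist}}
Take $\ep=0$ in the definition of $X_1$. The sets $P=\overline F\cap K$, with $F$ an activation region, cover $K$, and their interiors avoid $\mB_\mN$. The points of a convex body $P$ within distance $y$ of its boundary have volume at most $y$ times its surface area, which is $2yV_{n-1}(P)$. So the points of $K$ within distance $y$ of $\mB_\mN$ have volume at most $2yX_1(N)$, and
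\[\bar d\ge\int_0^\infty\Big(1-\frac{2yX_1(N)}{\vol_n(K)}\Big)_+dy=\frac{\vol_n(K)}{4X_1(N)}.\]
The event in the corollary therefore implies $X_1(N)\ge tM_1$. Apply \eqref{E:X} and \eqref{E:markov} with $k=1$. \qed

\subsection{Proof of Corollary \ref{C:train}}
Let $Y=\one_{\{\Lambda\le\tau\}}\log^+(R(K)/M_n)$. By \eqref{E:tail-R}, $\P(Y>y)\le2^{-y/2-y^2/(2n)}$ for $y\ge0$. Hence
\[\E_\P\,2^{Y^2/(2n)}\le1+\frac{\ln2}n\int_0^\infty y\,2^{-y/2}\,dy=1+\frac4{n\ln2}<8.\]
The Donsker--Varadhan inequality states that $\E_{\mathbb Q}f\le D+\log\E_\P2^f$ for bounded measurable $f$. Take $f=Y^2/(2n)$. \qed

\section{Proof of Theorem \ref{T:general}}\label{S:general-pf}
The proof of Proposition \ref{P:faces} is unchanged, with the two cases now being whether or not $z_i(x)-b_i$ is a breakpoint.

In Proposition \ref{P:step}, a face may be cut by up to $T$ parallel hyperplanes $\{z_i=b_i+\xi\}$, one for each breakpoint $\xi$. Each cut adds $(1+\ep)\ep^{\codim F}V_{n-j}(P\cap\{z_i=b_i+\xi\})$ to $X_j$. So \eqref{E:step} holds with $Ta_i$ in place of $a_i$ and with
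\[\kappa=1+T(1+\ep)\le(T+1)(1+\ep).\]
The first statement follows from Proposition \ref{P:moments} as before.

For the second statement, let $H(B)$ count the indices $i$ for which $z_i(B)-b_i$ contains a breakpoint. For each $i$ this has conditional probability at most $T\Cb\osc_Bz_i$. So Lemma \ref{L:chain} holds with $\max\{T\Cb,2/\delta\}$ in place of $\Cb$. In Lemma \ref{L:cube}, inequality \eqref{E:ZH} is used only in the case $s=1$, on the event $A\le1$. With the new constant, every pre-activation then has oscillation at most $\delta/2$ on $Q$. Each neuron thus meets at most one breakpoint on $Q$, and \eqref{E:ZH} remains valid for all subcubes. The rest of the proof of Theorem \ref{T:moments} does not depend on the activation. \qed

\end{document}
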